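# A Short Proof of the PAC Guarantee for Spectral Decomposition Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploration with learned features is hard to analyze because the bonus is rebuilt whenever the features change. For Spectral Decomposition Representation (SPEDER), Ren et al. (2023) proved that $\widetilde O\big(d^4|\mathcal A|^2(1-\gamma)^{-6}\epsilon^{-2}\big)$ episodes suffice in a Markov decision process of rank $d$. Their proof tracks $L_2$ norms of value functions and bonuses, and it imports a concentration theorem for covariance matrices. We prove the same theorem, for the same algorithm and parameter scaling, without either ingredient. The tools are a scalar martingale inequality and the elliptical potential lemma. Each is used twice and proved here in a few lines. The method also removes the reward normalization assumption and saves a factor of $d$ in the offline sample complexity.

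## 1 Introduction

In a low-rank Markov decision process (MDP), expectations over the next state are linear in an unknown $d$-dimensional feature. An agent has to learn this feature from data that it gathers with the help of its current estimate. The SPEDER algorithm of Ren et al. (2023) fits the transition density by least squares, builds an elliptical bonus from the fitted feature, and plans in the fitted model. Their main theorem is a PAC guarantee for this online procedure.

Their proof adapts the REP-UCB analysis of Uehara et al. (2022), and much of its length has two causes. First, least squares controls the model error in $L_2$, so every function integrated against that error needs an $L_2$ estimate. Second, the algorithm uses an empirical covariance matrix while the proof uses a population one. The two must be compared in every direction, for every candidate feature.

This paper avoids both difficulties:

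- We observe that the representation normalization of Ren et al. bounds the volume of the state space. This converts $L_2$ error to total variation at the outset (Lemma 5).
- We bound the bonus under past policies using only the fact that, for a fixed candidate feature, it decreases as data are added (Lemma 8). Optimism is proved on the observed sample, as Huang et al. (2026) do for a different algorithm. No covariance matrix is ever compared with its expectation.
- We obtain a self-contained proof of the online theorem under fewer assumptions (Theorem 2). The two companion theorems of Ren et al. follow by the same method (Theorems 1 and 3).

## 2 Preliminaries

This section fixes the setting and lists the parts of the existing proof that are replaced.

### 2.1 Low-Rank Markov Decision Processes

The MDP has state space $\mathcal S$, a finite action set $\mathcal A$, a known reward $r\in[0,1]$, transition density $P$, initial distribution $\rho$, and discount $\gamma\in(0,1)$. Densities, $L_p$ norms and volume refer to Lebesgue or counting measure on $\mathcal S$. Put $A=|\mathcal A|$ and $H=1/(1-\gamma)$, and write $x=(s,a)$.

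For a kernel $M$, a distribution $\nu$, a state function $h$ and a state-action function $f$, write

$$
Mh(x)=\int M(s'|x)h(s')\,ds',\qquad \nu(h)=\int h\,d\nu,
$$

$$
\mathbb E_\pi f(s)=\sum_a\pi(a|s)f(s,a),\qquad \bar f(s)=\max_a f(s,a).
$$

Let $V^\pi_{M,r}$ be the value function of $\pi$ under kernel $M$ and reward $r$. Let $J(\pi)=\rho(V^\pi_{P,r})$, and let $\pi^*$ be a stationary optimal policy. For stationary $\pi$, the normalized discounted state occupancy $d^\pi$ under $P$ satisfies the flow equation

$$
d^\pi(h)=(1-\gamma)\rho(h)+\gamma\,d^\pi(\mathbb E_\pi Ph). \tag{1}
$$

**Assumption 1 (Low-Rank Model Class).** The class $\mathcal F$ is a finite set of pairs $(\phi,\mu)$ of $\mathbb R^d$-valued maps. Each pair defines a transition density $M(s'|x)=\phi(x)^\top\mu(s')\le C$ and satisfies

$$
\|\phi(x)\|_2\le1,\qquad \Big\|\int\mu(s)h(s)\,ds\Big\|_2\le\sqrt d\,\|h\|_\infty .
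$$

The true kernel $P$ is given by a pair $(\phi^*,\mu^*)\in\mathcal F$.

These are the conditions that the proofs of Ren et al. use for the true and fitted models. If only the fitted members of $\mathcal F$ are assumed to be valid kernels, the invalid members can be discarded without changing the algorithm. As in their paper, $\lesssim$ and $\widetilde O$ hide constants depending on $C$.

### 2.2 The Existing Proof Framework

Table 1 matches the ingredients of the original online proof with their replacements. The elliptical potential lemma is common to both proofs.

*Table 1: Ingredients of the two proofs.*

| Ren et al. (2023), Appendices D–E | This paper |
|---|---|
| Tangent-sequence decoupling and a quoted exponential moment bound | One scalar inequality (Lemma 9) |
| Three lemmas on norms of values and bonuses, with reward normalization | A volume bound (Lemma 5) |
| Covariance concentration, quoted from Uehara et al. (2022) | Monotonicity of the bonus (Lemma 8) |
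| One-step back inequality under the occupancy of the learned model | One pointwise Cauchy–Schwarz step (Lemma 6) |
| Two simulation identities and an optimism lemma | One Bellman comparison (Lemma 7) |
| One-step back inequality for the true model, applied twice | Equation (1), read as an inner product |

## 3 Spectral Decomposition Representation Learning

The estimator that Ren et al. analyze (their Appendix D.1) minimizes over $\mathcal F$ the empirical sum of the loss

$$
\ell_M(x,s')=\|M(\cdot|x)\|_2^2-2M(s'|x). \tag{2}
$$

We recall their two algorithms, writing $\|z\|_\Sigma^2=z^\top\Sigma z$.

**Algorithm 1 (Online Exploration).** Let $\pi_0$ be uniform. For $n=1,\dots,N$:

1. Draw $s_n\sim d^{\pi_{n-1}}$ and take two uniformly random actions. This gives transitions $(x_n,s_n')$ and $(x_n',s_n'')$, where $x_n=(s_n,a_n)$ and $x_n'=(s_n',a_n')$.
2. Let $\widehat P_n=(\widehat\phi_n,\widehat\mu_n)\in\mathcal F$ minimize the total loss (2) on all $2n$ transitions.
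3. Set $\widehat\Sigma_n=\lambda_nI+\sum_{i\le n}\widehat\phi_n(x_i)\widehat\phi_n(x_i)^\top$ and $b_n(x)=\alpha_n\|\widehat\phi_n(x)\|_{\widehat\Sigma_n^{-1}}$.
4. Let $\pi_n$ be a stationary policy maximizing $\rho(V^\pi_{\widehat P_n,r+b_n})$.

A draw from $d^\pi$ is made by running $\pi$ from $\rho$ and stopping with probability $1-\gamma$ before each step.

**Algorithm 2 (Offline Policy Optimization).** The input is $n$ independent transitions $(x_i,s_i')$, with $x_i$ drawn from the state-action occupancy $\rho_b$ of a stationary behavior policy $\pi_b$. Compute $\widehat P$, $\widehat\Sigma$ and $b$ from these transitions as in steps 2 and 3, with parameters $\lambda$ and $\alpha$. Return a stationary $\widehat\pi$ maximizing $\rho(V^\pi_{\widehat P,r-b})$.

## 4 Theoretical Analysis

We state the estimation bound first and the policy guarantees second. The proofs are in Appendix A.

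### 4.1 Non-asymptotic Generalization Bound

**Theorem 1.** *Under Assumption 1, let $\widehat P$ minimize (2) on $n$ independent transitions with $x_i\sim\rho_0$. With probability at least $1-\delta$,*

$$
\mathbb E_{x\sim\rho_0}\|\widehat P(\cdot|x)-P(\cdot|x)\|_2^2\le\frac{24C\log(|\mathcal F|/\delta)}{n}.
$$

### 4.2 Sample Complexities of Online Exploration and Offline Policy Optimization

Ren et al. impose the next condition on every candidate feature. We need it only for $\phi^*$. We use neither their reward normalization nor linearity of the reward.

**Assumption 2 (Representation Normalization).** $\int_{\mathcal S}\big(\sum_a\|\phi^*(s,a)\|_2\big)^2ds\le d$.

**Theorem 2 (PAC Guarantee for Online Exploration).** *Under Assumptions 1 and 2, run Algorithm 1 with*

$$
L_n=\log\frac{4n^2|\mathcal F|}{\delta},\qquad \lambda_n=dL_n,\qquad \alpha_n=Hd\sqrt{(24C+1)AL_n}.
$$

*With probability at least $1-\delta$, for every $N$,*

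$$
\sum_{n=1}^N\big(J(\pi^*)-J(\pi_n)\big)^2\lesssim d^4A^2H^6L_N\log(1+N)\Big(1+\frac{\log(1+N)}{H^2}\Big). \tag{3}
$$

*In particular, the policy that draws one of $\pi_1,\dots,\pi_N$ uniformly and follows it is $\epsilon$-optimal after*

$$
N=\widetilde O\left(\frac{d^4|\mathcal A|^2\log(|\mathcal F|/\delta)}{(1-\gamma)^6\epsilon^2}\right)
$$

*episodes. Also, with probability at least $1-\delta$, none of the $N$ episodes has more than $H\log(N/\delta)+2$ transitions.*

The parameters and the episode bound have the same orders as in Ren et al. The last factor in (3) is absent from their intermediate regret lemma. It is logarithmic, so it does not affect the theorem.

**Theorem 3 (PAC Guarantee for Offline Policy Optimization).** *Let $\omega=\sup_{s,a}1/\pi_b(a|s)$. Under Assumptions 1 and 2, run Algorithm 2 with*

$$
L=\lceil\log(3|\mathcal F|/\delta)\rceil,\qquad \lambda=dL,\qquad \alpha=Hd\sqrt{(48C+2)\omega L}.
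$$

*With probability at least $1-\delta$, every policy $\pi$, possibly history-dependent, satisfies*

$$
J(\pi)-J(\widehat\pi)\lesssim\sqrt{\frac{\omega^2d^3C_\pi^*L}{(1-\gamma)^6\,n}}.
$$

*Here $C_\pi^*$ is the least constant such that, for all $w$, the mean of $(w^\top\phi^*)^2$ under the state-action occupancy of $\pi$ is at most $C^*_\pi$ times its mean under $\rho_b$.*

Ren et al. have $d^4$ in place of $d^3$. Their printed statement omits $1/n$ and defines $\omega$ by a minimum. We read both as misprints, in line with their proof.

## 5 Related Work

**Analyses in the style of REP-UCB.** Agarwal et al. (2020) and Uehara et al. (2022) control model errors by moving back one transition and applying Cauchy–Schwarz in feature space. That idea is theirs, and it remains in Lemma 6 and in our final summation. The fuller framework, with population covariance matrices and one-step back inequalities, is used by Ren et al. (2023), Cheng et al. (2023) and Zhou et al. (2026).

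**Analyses on the observed sample.** The closest work in technique is Huang et al. (2026). They condition on the start of a two-transition window, work with the empirical Gram matrix, and obtain optimism up to the model error at the current step. Lemma 6 and the first half of Lemma 7 are counterparts of those steps, and we do not claim those ideas. Huang and Cheng (2026) also bound the next-step model error by an empirical radius. They reach near-optimal rates using a trajectory Hellinger inequality and a zonotope volume argument.

Both papers obtain sharper rates than Theorem 2, but for different algorithms. These are finite-horizon maximum likelihood methods, with a truncated critic in one case and a new bonus in the other. Their theorems do not cover least squares with the unclipped bonus of Algorithm 1. This comparison rests on their main texts, and we claim no priority over details in their appendices.

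**Standard tools.** The bilinear form of occupancies appears in Du et al. (2021). Monotonicity of elliptical widths is used with a known feature by Zanette et al. (2021), and Lemma 8 applies it to each candidate feature. Lemma 9 is a Freedman-type inequality (see Beygelzimer et al., 2011), and its use in Theorem 1 is the classical fast-rate argument for least squares. Lemma 10 is standard (Abbasi-Yadkori et al., 2011). Lemma 11, needed only offline, is a higher-moment form of an exchangeability argument in Mourtada and Rosasco (2022).

## 6 Conclusion

The online guarantee for SPEDER follows from a Bellman comparison, two scalar martingale bounds and two determinant sums. The volume bound makes $L_2$ estimates of value functions unnecessary. Working on the sample and using monotonicity of the bonus make covariance concentration unnecessary.

## A Proof Details

### A.1 Non-asymptotic Generalization Bound

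For $M\in\mathcal F$, put $\zeta_M(x)=\|M(\cdot|x)-P(\cdot|x)\|_2^2$ and $Y_M=\ell_M-\ell_P$.

**Lemma 4 (Moments of the Excess Loss).** *If $s'\sim P(\cdot|x)$, then $Y=Y_M(x,s')$ satisfies $|Y|\le3C$, $\mathbb EY=\zeta_M(x)$ and $\mathbb EY^2\le6C\zeta_M(x)$.*

*Proof.* Both losses lie in $[-2C,C]$. Let $\Delta=M(\cdot|x)-P(\cdot|x)$, so that $\zeta:=\zeta_M(x)\le\|\Delta\|_\infty\|\Delta\|_1\le2C$. Expanding the square gives $Y=\zeta-2\big(\Delta(s')-\mathbb E\Delta(s')\big)$. Hence $\mathbb EY=\zeta$ and $\mathbb EY^2\le\zeta^2+4\mathbb E\Delta(s')^2\le2C\zeta+4C\zeta$. ∎

*Proof of Theorem 1.* Apply Lemma 9 with $c=6C$ and $L=\log(|\mathcal F|/\delta)$ to $Y_M(x_i,s_i')$, and take a union bound over $M$. For the minimizer, $\sum_iY_M(x_i,s_i')\le0$. ∎

### A.2 PAC Bounds for Online Reinforcement Learning

**Proof Sketch.**

- The bonus dominates the model error at the next step (Lemma 6).
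- The gap of $\pi_n$ is therefore controlled by $d^{\pi_n}(g_n)$, for one function $g_n$ that combines bonus and error (Lemma 7).
- This function is small under the earlier policies (Lemma 8).
- All occupancies lie in a space of dimension $d+1$, so the potential lemma sums the gaps.

Let $f_M(x)=\frac12\|M(\cdot|x)-P(\cdot|x)\|_1\in[0,1]$. If $h$ takes values in an interval of length $R$, then

$$
|(M-P)h|\le R\,f_M. \tag{4}
$$

**Lemma 5 (Volume).** *We have $1/C\le\operatorname{vol}(\mathcal S)\le d^2/A^2$. For every $v\ge\operatorname{vol}(\mathcal S)$, we have $f_M^2\le v\zeta_M/4$.*

*Proof.* For every $x$,

$$
1=\phi^*(x)^\top\int\mu^*(s)\,ds\le\sqrt d\,\|\phi^*(x)\|_2 .
$$

The integrand in Assumption 2 is therefore at least $A^2/d$, which gives the upper bound. The lower bound follows from $P\le C$. The last claim is Cauchy–Schwarz. ∎

Take $v=d^2$. Write $\beta_n=12CvL_n$, $f_n=f_{\widehat P_n}$ and $B_n=\alpha_n/\sqrt{\lambda_n}$. Until the final substitution, the only properties of the parameters that we use are

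$$
\lambda_n\ge1,\qquad \alpha_n^2\ge H^2(2A\beta_n+d\lambda_n). \tag{5}
$$

Note that $B_n\ge1$, $b_n\le B_n$ and $\beta_n\ge12L_n$.

**Lemma 6 (The Bonus Dominates the Next Error).** *Fix $n$. With probability at least $1-|\mathcal F|e^{-L_n}$,*

$$
\sum_{i\le n}f_n(x_i)^2\le\beta_n\qquad\text{and}\qquad H\,\widehat P_n\bar f_n(x)\le b_n(x)\ \text{ for all }x.
$$

*Proof.* Fix $M$ and let $X_i=Y_M(x_i,s_i')+Y_M(x_i',s_i'')$. Let $\mathcal G_{i-1}$ be generated by the first $i-1$ episodes together with $x_i$. The action $a_i'$ is uniform, so Lemmas 4 and 5 and Jensen's inequality give

$$
m_i:=\mathbb E[X_i|\mathcal G_{i-1}]=\zeta_M(x_i)+\mathbb E[\zeta_M(x_i')|x_i]\ge\frac4v\Big(f_M(x_i)^2+\frac{(P\bar f_M(x_i))^2}{A}\Big).
$$

Lemma 4 also gives $|X_i|\le6C$ and $\mathbb E[X_i^2|\mathcal G_{i-1}]\le12Cm_i$. Apply Lemma 9 with $c=12C$ to every $M$. Since $\sum_iX_i\le0$ for $M=\widehat P_n$, we obtain

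$$
\sum_{i\le n}\Big(f_n(x_i)^2+\frac{(P\bar f_n(x_i))^2}{A}\Big)\le\beta_n .
$$

This contains the first claim.

Now $\widehat P_n\bar f_n=\widehat\phi_n^\top w$, where $w=\int\widehat\mu_n\bar f_n$ has $\|w\|_2^2\le d$. By (4), $0\le\widehat P_n\bar f_n\le f_n+P\bar f_n$. Using $(p+q)^2\le2A(p^2+q^2/A)$,

$$
\|w\|_{\widehat\Sigma_n}^2=\lambda_n\|w\|_2^2+\sum_{i\le n}\big(\widehat P_n\bar f_n(x_i)\big)^2\le d\lambda_n+2A\beta_n\le\frac{\alpha_n^2}{H^2}.
$$

The second claim follows from $\widehat\phi_n^\top w\le\|\widehat\phi_n\|_{\widehat\Sigma_n^{-1}}\|w\|_{\widehat\Sigma_n}$. ∎

**Lemma 7 (Bellman Comparison).** *Let $M\in\mathcal F$, $f=f_M$ and $B\ge1$. Suppose that $\gamma H\,M\bar f\le b\le B$, and put*

$$
g=\max\{\bar b/(HB),\ \bar f\}\in[0,1],\qquad D^\pi=V^\pi_{M,r+b}-V^\pi_{P,r}.
$$

*Then all stationary policies $\pi,\pi'$ satisfy*

$$
\rho(D^\pi)-\rho(D^{\pi'})\le4H^2B\,d^\pi(g).
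$$

*The same holds with $D^\pi=V^\pi_{P,r}-V^\pi_{M,r-b}$.*

*Proof.* For any stationary $\pi$, write $V$ and $\widehat V$ for its true and model values, and let $D=D^\pi$. Their ranges lie in intervals of length $H$ and $2HB$, respectively. Subtracting the Bellman equations gives

$$
D=\mathbb E_\pi\big[b+\gamma(M-P)V+\gamma MD\big]=\mathbb E_\pi\big[b+\gamma(M-P)\widehat V+\gamma PD\big].
$$

By the first form, (4) and the lower bound on $b$, the bounded function $u=D+H\bar f$ satisfies $u\ge\gamma\mathbb E_\pi Mu$. Hence $\inf u\ge\gamma\inf u$, and so $u\ge0$. Applying this to $\pi'$ and then using (1),

$$
-\rho(D^{\pi'})\le H\rho(g)\le H^2d^\pi(g).
$$

By the second form and (4), $D\le3HBg+\gamma\mathbb E_\pi PD$. Integrating against $d^\pi$ and using (1) gives $\rho(D^\pi)\le3H^2B\,d^\pi(g)$. Add the two bounds.

For the other definition of $D^\pi$, the identities hold with $P-M$ in place of $M-P$, and (4) is unaffected. ∎

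Let $g_n$ be the function $g$ of Lemma 7 for $(M,b,B)=(\widehat P_n,b_n,B_n)$.

**Lemma 8 (Uncertainty under Earlier Policies).** *Fix $n$. With probability at least $1-|\mathcal F|e^{-L_n}$,*

$$
\sum_{i=0}^{n-1}d^{\pi_i}(g_n^2)\le A\Big(\frac{4d\lambda_n\log(1+n)}{H^2}+2\sum_{i\le n}f_n(x_i)^2+4L_n\Big).
$$

*Proof.* Fix $M=(\phi,\mu)$. For $1\le i\le n$, define

$$
\Sigma_{i-1}=\lambda_nI+\sum_{j<i}\phi(x_j)\phi(x_j)^\top,\qquad q_i(x)=\max\Big\{\frac{\lambda_n}{H^2}\|\phi(x)\|^2_{\Sigma_{i-1}^{-1}},\ f_M(x)^2\Big\}\in[0,1].
$$

The function $q_i$ and the policy $\pi_{i-1}$ are determined by the first $i-1$ episodes. Given those episodes, $q_i(x_i)$ has mean $m_i=A^{-1}d^{\pi_{i-1}}\big(\sum_aq_i(\cdot,a)\big)$. Lemma 9 with $c=1$, followed by Lemma 10, gives

$$
\sum_{i\le n}m_i\le2\sum_{i\le n}q_i(x_i)+4L_n\le\frac{4d\lambda_n\log(1+n)}{H^2}+2\sum_{i\le n}f_M(x_i)^2+4L_n .
$$

By a union bound, this holds for all $M$ at once with the stated probability. For $M=\widehat P_n$ we have $\Sigma_{i-1}\preceq\widehat\Sigma_n$, so $g_n^2\le\sum_aq_i(\cdot,a)$. Thus $d^{\pi_{i-1}}(g_n^2)\le Am_i$. ∎

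*Proof of Theorem 2.* Since $\sum_n2|\mathcal F|e^{-L_n}\le\delta$, Lemmas 6 and 8 hold for all $n$ with probability at least $1-\delta$. On this event,

$$
\sum_{i=0}^{n-1}d^{\pi_i}(g_n^2)\le K_n:=A\Big(\frac{4d\lambda_n\log(1+n)}{H^2}+3\beta_n\Big). \tag{6}
$$

The model value of $\pi_n$ is at least that of $\pi^*$, so Lemma 7 gives

$$
0\le J(\pi^*)-J(\pi_n)\le\rho(D^{\pi_n})-\rho(D^{\pi^*})\le4H^2B_n\,d^{\pi_n}(g_n). \tag{7}
$$

Equation (1) says that $d^{\pi_i}(g_n)=z_i^\top w_n$, where

$$
z_i=\big(1-\gamma,\ \gamma\,d^{\pi_i}(\mathbb E_{\pi_i}\phi^*)\big),\qquad w_n=\Big(\rho(g_n),\ \int\mu^*g_n\Big).
$$

These vectors lie in $\mathbb R^{d+1}$, with $\|z_i\|_2\le1$ and $\|w_n\|_2^2\le2d$. Put $\Lambda_{n-1}=I+\sum_{i=0}^{n-1}z_iz_i^\top$. By (6) and Jensen's inequality, $\|w_n\|^2_{\Lambda_{n-1}}\le K_n+2d$. Hence

$$
d^{\pi_n}(g_n)^2\le(K_n+2d)\,\|z_n\|^2_{\Lambda_{n-1}^{-1}} .
$$

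Lemma 10, applied to $z_0,\dots,z_N$, gives $\sum_{n=1}^N\|z_n\|^2_{\Lambda_{n-1}^{-1}}\le4d\log(1+N)$. Together with (7), this yields

$$
\sum_{n=1}^N\big(J(\pi^*)-J(\pi_n)\big)^2\le64\,dH^4\log(1+N)\,\max_{n\le N}B_n^2(K_n+2d). \tag{8}
$$

For the stated parameters,

$$
B_n^2=(24C+1)H^2dA,\qquad K_n=Ad^2L_n\big(36C+4H^{-2}\log(1+n)\big).
$$

This proves (3). By Cauchy–Schwarz, the squared gap of the uniform mixture is at most $1/N$ times the left side of (3), which gives the episode bound.

Finally, a draw from $d^\pi$ takes more than $t$ transitions with probability at most $\gamma^t\le e^{-t/H}$. A union bound over the $N$ episodes gives the claim on their lengths. ∎

**Remark (a single stationary policy).** When the mixture is $\epsilon$-optimal, at least half of the iterates are $2\epsilon$-optimal. Sample $k=\lceil\log_2(1/\delta)\rceil$ of them. Estimate each value by averaging $Hr(s,a)$ over $O(H^2\epsilon^{-2}\log(2k/\delta))$ draws from that policy's state-action occupancy. By Hoeffding's inequality, the empirically best one is $4\epsilon$-optimal, with total failure probability at most $3\delta$.

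**Remark (the role of Assumption 2).** The proof uses this assumption only through $\operatorname{vol}(\mathcal S)\le d^2$. That bound also holds if the sum over actions in Assumption 2 is replaced by an average, and it holds for tabular MDPs with $d=|\mathcal S||\mathcal A|$. More generally, (8) is valid for any finite $v\ge\operatorname{vol}(\mathcal S)$ and any deterministic parameters satisfying (5).

### A.3 PAC Bounds for Offline Reinforcement Learning

**Proof Sketch.** We verify the hypothesis of Lemma 7, bound $g$ under the behavior policy, and change measure using $C^*_\pi$.

*Proof of Theorem 3.* We may assume that $\pi$ is stationary. Indeed, conditioning its state-action occupancy on the state defines a stationary policy. That policy has the same occupancy, because (1) has a unique solution. Both $J(\pi)$ and $C^*_\pi$ depend only on this occupancy.

Write $f=f_{\widehat P}$ and $B=\alpha/\sqrt\lambda\ge1$. For a state-action function $q\ge0$ and a state function $h\ge0$, the definition of $\omega$ and (1) give

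$$
d^{\pi_b}(\bar q)\le\omega\rho_b(q),\qquad \gamma\rho_b(Ph)\le d^{\pi_b}(h). \tag{9}
$$

Put $\xi_M=(\gamma M\bar f_M)^2\in[0,1]$. Each of the following bounds fails with probability at most $\delta/3$:

$$
\rho_b(f^2)\le\frac{6Cd^2L}{n},\qquad \sum_i\xi_{\widehat P}(x_i)\le2n\rho_b(\xi_{\widehat P})+L,\qquad \rho_b\big(\|\widehat\phi\|^2_{\widehat\Sigma^{-1}}\big)\le\frac{2ed}{n}.
$$

The first is Theorem 1 with Lemma 5. The second follows from $\rho_b(e^{\xi_M})\le e^{2\rho_b(\xi_M)}$, Markov's inequality and a union bound over $M$. The third is Lemma 11 with $k=L$ and a union bound.

By (4), Jensen's inequality and (9),

$$
\rho_b(\xi_{\widehat P})\le2\rho_b(f^2)+2\gamma\rho_b\big(P(\bar f^2)\big)\le4\omega\rho_b(f^2).
$$

Hence $w=\gamma\int\widehat\mu\bar f$ satisfies

$$
\|w\|^2_{\widehat\Sigma}\le d\lambda+48C\omega d^2L+L\le\alpha^2/H^2.
$$

Cauchy–Schwarz gives $\gamma H\widehat P\bar f\le b$. The second version of Lemma 7 and the optimality of $\widehat\pi$ in the model now yield

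$$
J(\pi)-J(\widehat\pi)\le\rho(D^\pi)-\rho(D^{\widehat\pi})\le4H^2B\,d^\pi(g).
$$

The function $Pg$ is linear in $\phi^*$. So is the constant $1=P1$, which shows that $C^*_\pi\ge1$. By (1), Jensen's inequality and (9),

$$
d^\pi(g)\le d^{\pi_b}(g)+\gamma\sqrt{C^*_\pi\,\rho_b\big((Pg)^2\big)}\le2\sqrt{C^*_\pi\,d^{\pi_b}(g^2)}.
$$

Finally, (9) gives

$$
d^{\pi_b}(g^2)\le\omega\rho_b\big(\lambda\|\widehat\phi\|^2_{\widehat\Sigma^{-1}}+f^2\big)\le\frac{(2e+6C)\,\omega d^2L}{n}.
$$

Substituting $B^2=(48C+2)H^2d\omega$ finishes the proof. ∎

## B Technical Lemmas

**Lemma 9 (Scalar Martingale Inequality).** *Let $X_1,\dots,X_n$ be adapted to a filtration $(\mathcal G_i)$, and put $m_i=\mathbb E[X_i|\mathcal G_{i-1}]$. Suppose that $|X_i|\le c$ and $\mathbb E[X_i^2|\mathcal G_{i-1}]\le cm_i$. Then, with probability at least $1-e^{-L}$,*

$$
\sum_im_i\le2\sum_iX_i+4cL.
$$

*Proof.* Since $e^{-t}\le1-t+t^2$ for $|t|\le1$,

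$$
\mathbb E\big[e^{-X_i/(2c)}\,\big|\,\mathcal G_{i-1}\big]\le1-\frac{m_i}{4c}\le e^{-m_i/(4c)}.
$$

Thus $\mathbb E\exp\big(\sum_i(m_i-2X_i)/(4c)\big)\le1$. Apply Markov's inequality. ∎

**Lemma 10 (Elliptical Potential).** *Let $y_1,\dots,y_n$ lie in the unit ball of $\mathbb R^k$, let $\lambda\ge1$, and put $\Sigma_i=\lambda I+\sum_{j\le i}y_jy_j^\top$. Then*

$$
\sum_{i\le n}\|y_i\|^2_{\Sigma_{i-1}^{-1}}\le2k\log(1+n/k).
$$

*Proof.* The $i$th term $t_i$ lies in $[0,1]$, so $t_i\le2\log(1+t_i)=2\log(\det\Sigma_i/\det\Sigma_{i-1})$. The sum telescopes. The arithmetic–geometric mean inequality gives $\det\Sigma_n\le(\lambda+n/k)^k$, while $\det\Sigma_0=\lambda^k$. ∎

The last lemma is used only for Theorem 3.

**Lemma 11 (Leaving $k$ Samples Out).** *Let $y_1,y_2,\dots$ be i.i.d. in the unit ball of $\mathbb R^d$, define $\Sigma_i$ as above, and let*

$$
U=\mathbb E\big[\|y_{n+1}\|^2_{\Sigma_n^{-1}}\,\big|\,y_1,\dots,y_n\big].
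$$

*For every integer $1\le k\le\lambda$, we have $\Pr(U>2ed/n)\le e^{-k}$.*

*Proof.* The variables $\tau_i=\|y_i\|^2_{\Sigma_{n+k}^{-1}}$, for $i\le n+k$, are nonnegative and exchangeable. Their sum is $\operatorname{tr}(I-\lambda\Sigma_{n+k}^{-1})\le d$. The expansion of $(\sum_i\tau_i)^k$ contains at least $n^k$ products with distinct indices, so $\mathbb E\prod_{j=1}^k\tau_{n+j}\le(d/n)^k$.

Since $\Sigma_{n+k}\preceq\Sigma_n+kI\preceq2\Sigma_n$,

$$
\mathbb EU^k=\mathbb E\prod_{j=1}^k\|y_{n+j}\|^2_{\Sigma_n^{-1}}\le2^k\,\mathbb E\prod_{j=1}^k\tau_{n+j}\le(2d/n)^k.
$$

Apply Markov's inequality. ∎
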